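# The Limits of Nest-Set Width

Claude

*Autonomous unpublished manuscript*

## Abstract

Nest-set width (nsw) generalizes hypergraph β-acyclicity while keeping SAT and conjunctive queries with negation tractable. Its relationship to point-width was left open when it was introduced.

We show that point-width never exceeds nest-set width, and we prove two unconditional lower bounds that delimit this result. First, the inequality is asymptotically tight. Second, it does not extend to β-hyperorder width, a known relaxation of nest-set width: there are hypergraphs of unbounded point-width whose β-hyperorder width and β-hypertree width are at most 3.

We also prove that the largest β-hypertree width at nest-set width $k$ is exactly $\lfloor k/2\rfloor+1$. Nest-set width has the same approximation threshold as Vertex Cover. Factor 2 is achievable in polynomial time and, by a recently announced hardness theorem for Vertex Cover, optimal unless P = NP. Finally, for fixed $k$, we lower the exponent of Boolean query evaluation to $(k+1)/2$. Any smaller exponent would beat exhaustive search for cliques.

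## 1 Introduction

SAT and the evaluation of conjunctive queries with negation (CQ¬) are NP-hard on α-acyclic hypergraphs, but tractable on β-acyclic ones [3, 18]. Several width measures have been proposed to extend β-acyclicity.

The oldest is the β-hypertree width (β-hw) of Gottlob and Pichler [10], which allows a separate decomposition for every subhypergraph. Carbonnel, Romero, and Živný [6] introduced point-width (pw), where a single object encodes all these decompositions. They used it to solve Max-CSP and raised the question of how it compares with β-hw.

Lanzinger [14] introduced nest-set width, which is based on eliminating up to $k$ vertices at a time. He proved that CQ¬ evaluation is tractable for bounded nsw, that $\beta\text{-hw}\le 3\,\mathrm{nsw}+1$, and that $\mathrm{nsw}\le k$ can be decided in time $2^{O(k^2)}$ times a polynomial. He singled out the relationship between nsw and pw as an open question. Capelli, Carmeli, Irwin, and Salvati [5] later relaxed nsw to β-hyperorder width (β-how), which asks for one elimination order that suits every subhypergraph.

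In this paper, we determine how these four measures are related and how far the bounds of [14] can be improved. Our contributions are the following.

- We answer Lanzinger's question by proving $\mathrm{pw}\le\mathrm{nsw}$. A lower bound for cliques shows that this is asymptotically tight.
- We construct hypergraphs on $n^2$ vertices with $\beta\text{-how}\le3$, $\beta\text{-hw}\le 3$, and $\mathrm{pw}\ge(n-1)/2$. This separates point-width from both measures without any complexity assumption.
- We replace the bound $3\,\mathrm{nsw}+1$ on β-hw by $\lfloor \mathrm{nsw}/2\rfloor+1$, which is attained for every value of nsw.
- We give reductions in both directions between computing nsw and Vertex Cover. They yield a 2-approximation, a matching hardness result (using [17]), and an exact algorithm with parameter dependence $1.2529^k$.
- We evaluate Boolean queries of fixed nest-set width $k$ with exponent $(k+1)/2$ in the size of the data. The best previous bound that we know of is $k$ [5].

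Section 2 fixes notation. Section 3 treats point-width and Section 4 treats β-hypertree width. The computation of nsw is studied in Section 5 and query evaluation in Section 6. Section 7 lists the remaining questions.

## 2 Preliminaries

We write $[n]=\{1,\dots,n\}$. A *chain* is a family of sets that is linearly ordered by inclusion.

### 2.1 Hypergraphs, Nest-Sets & Width

A hypergraph $H=(V,E)$ has no empty edges and no isolated vertices. We identify a subhypergraph with its edge set $F\subseteq E$. A *path* is a sequence of distinct vertices in which consecutive vertices share an edge. For $C\subseteq V$, let $N(C)$ be the set of vertices outside $C$ that share an edge with a vertex of $C$. We obtain $H-s$ by removing the vertices of $s$ from $V$ and from all edges.

A non-empty set $s\subseteq V$ is a *nest-set* if the *remainders* $e\setminus s$ of the edges $e$ that meet $s$ form a chain. A *nest-set elimination ordering* (NEO) is an ordered partition $(s_1,\dots,s_\ell)$ of $V$ in which each $s_i$ is a nest-set of $H-(s_1\cup\dots\cup s_{i-1})$. It is a *$k$-NEO* if all its sets have size at most $k$. The least $k$ for which a $k$-NEO exists is $\mathrm{nsw}(H)$.

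Removing vertices or edges does not increase nsw [14]. Every hypergraph on $k+1\ge 2$ vertices has a $k$-NEO, and the complete graph $K_{k+1}$ has nest-set width exactly $k$.

A *hypertree decomposition* [9] is a rooted tree whose nodes carry a bag of vertices and a set $\lambda$ of edges covering that bag. Every edge lies in some bag, and the bags containing any given vertex form a subtree. Moreover, a vertex of $\bigcup\lambda$ that occurs below a node must occur in the bag of that node (the *special condition*). The width is the largest $|\lambda|$. The least width is $\mathrm{hw}(H)$, and $\beta\text{-hw}(H)=\max_{F\subseteq E}\mathrm{hw}(F)$.

Fix an order of $V$, a subhypergraph $F$, and a vertex $v$ of $F$. The *elimination bag* of $v$ consists of $v$ and every later vertex that is joined to $v$ by a path in $F$ whose inner vertices all precede $v$. We have $\beta\text{-how}(H)\le k$ if there is one order such that, for every $F$, every elimination bag is covered by at most $k$ edges of $F$. It is known that $\beta\text{-how}\le\mathrm{nsw}$ [5].

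### 2.2 Point Decompositions

The following definitions are from [6]. A *point* is a pair $(v,e)$ with $v\in e\in E$. For a set $B$ of points and $F\subseteq E$, let
$$B(F)=\{v \mid (v,e)\in B\text{ for some }e\in F\}.$$
The *width* of $B$ is the least $w$ such that every $F$ has a subset $F'$ with $|F'|\le w$ and $B(F')=B(F)$. We call points $(w_1,f_1),\dots,(w_r,f_r)$ *independent* if $w_i\notin f_j$ whenever $i\ne j$. A set containing $r$ independent points has width at least $r$.

Let $T$ be a rooted tree with a *bag* $B_t$ of points at each node $t$. The *sub-bags* of $t$ are the pairs $(t,B_t(F))$ for $F\subseteq E$. Let $A$ be a digraph on all sub-bags, in which every arc leads from a sub-bag of a node to a sub-bag of one of its proper ancestors.

A *realisation* is an induced subgraph of $A$ with at most one sub-bag of each node and exactly one sink, which belongs to the root. It defines a tree, in which the parent of a sub-bag is its lowest out-neighbour in the realisation. The triple $(T,(B_t),A)$ is a *point decomposition* if the following hold.

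- **(P1)** For every edge, some bag contains all of its points.
- **(P2)** For every $F\subseteq E$, the subgraph induced by the sub-bags $(t,B_t(F))$ is a realisation, once the components that consist only of empty sub-bags of non-root nodes are deleted.
- **(P3)** In the tree of every realisation, the sub-bags containing any given vertex form a subtree.
- **(P4)** Let $\sigma_1,\sigma_2$ be sub-bags of different nodes with a common out-neighbour. If some node has a sub-bag that reaches $\sigma_1$ and a sub-bag that reaches $\sigma_2$, by possibly empty directed paths, then an arc joins $\sigma_1$ and $\sigma_2$.

The width of the decomposition is the largest width of a bag, and $\mathrm{pw}(H)$ is the least such width. Classes of bounded pw or bounded β-how have bounded β-hw [2, 5, 6].

### 2.3 Conjunctive Queries

A query $q$ is a conjunction of literals $R(\vec x)$ and $\neg R(\vec x)$. Its hypergraph has the variable sets of the literals as edges. Given a database with non-empty domain $\mathit{Dom}$, we ask whether some assignment satisfies $q$. As in [14], each relation symbol occurs once. We may also assume that no literal repeats a variable. We write $N$ for $|\mathit{Dom}|$ plus the total number of tuples, and we work on a word RAM.

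## 3 Nest-Set Width vs. Point-Width

This section proves the following theorem.

**Theorem 3.1.**

1. *Every hypergraph $H$ satisfies $\mathrm{pw}(H)\le\mathrm{nsw}(H)$.*
2. *$\mathrm{pw}(K_{k+1})\ge k-O(\sqrt{k\log k})$.*
3. *For every $n\ge3$ there is a hypergraph $H_n$ on $n^2$ vertices with $\beta\text{-how}(H_n)\le3$, $\beta\text{-hw}(H_n)\le3$, and $\mathrm{pw}(H_n)\ge(n-1)/2$.*

### 3.1 Lower Bounds for Point-Width

Both lower bounds rest on one observation. The highest node at which a vertex appears depends only on which of its own edges are present. It does not depend on how the vertex is connected to the rest of the hypergraph.

Fix a point decomposition, and order the nodes of $T$ linearly so that every node precedes its proper ancestors. For a point $(v,e)$, let $\mathrm{top}(v,e)$ be the last node whose bag contains it. This node exists by (P1). For a vertex $v$ of a subhypergraph $F$, let
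$$\mathrm{top}_F(v)=\max\{\mathrm{top}(v,e)\mid v\in e\in F\}.$$

**Lemma 3.2.** *Let $u_0,\dots,u_p$ be a path in $F$ with $p\ge1$, and let $t=\mathrm{top}_F(u_0)$. If $\mathrm{top}_F(u_p)\ge t$, then $B_t(F)$ contains one of $u_1,\dots,u_p$.*

*Proof.* Consider the tree of the realisation that (P2) gives for $F$. It contains every node $t'$ with $B_{t'}(F)\neq\emptyset$, and each node precedes its parent. By (P3), the nodes whose sub-bags contain $u_i$ form a subtree $T_i$. The root of $T_i$ is therefore $\mathrm{top}_F(u_i)$.

By (P1), $T_{i-1}$ and $T_i$ intersect. Thus $T_1\cup\dots\cup T_p$ is connected and contains $t$ or a descendant of $t$. It also contains $\mathrm{top}_F(u_p)$, which is not a proper descendant of $t$. Hence it contains $t$. ∎

Our main example is a subdivided clique in which the middle edge of each connection also contains all branch vertices *other than* the two that it connects.

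**Definition 3.3.** The hypergraph $H_n$ has vertices $v_i$ for $i\in[n]$ and $a_{ij}$ for ordered pairs of distinct $i,j\in[n]$. Its edges, for distinct $i$ and $j$, are
$$e_{ij}=\{v_i,a_{ij}\}\qquad\text{and}\qquad g_{ij}=g_{ji}=\{a_{ij},a_{ji}\}\cup\{v_l\mid l\ne i,j\}.$$

*Proof of Theorem 3.1 (3).* We begin with β-how. Put all vertices $a_{ij}$ before all vertices $v_i$, and let $F$ be a subhypergraph. The elimination bag of $a_{ij}$ is covered by those of $e_{ij},e_{ji},g_{ij}$ that lie in $F$.

The elimination bag of $v_i$ contains only vertices $v_l$. If $F$ has no $g$-edge, it is a disjoint union of stars and this bag is $\{v_i\}$. Otherwise, one $g$-edge and at most two further edges of $F$ cover all the vertices $v_l$ of $F$. Call this set of edges $\lambda$. In both cases three edges suffice, so $\beta\text{-how}(H_n)\le 3$.

For β-hw, a union of stars has hypertree width 1. In the other case, take a root with cover $\lambda$, and give it one child with cover $F\cap\{e_{ij},e_{ji},g_{ij}\}$ for each pair $\{i,j\}$. Let every bag be the union of its cover. Each $v_l$ of $F$ is in the root, and each $a_{ij}$ is in at most one child. This is a hypertree decomposition of width at most 3.

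Now fix any point decomposition of $H_n$. Let $F_0$ consist of all the $e$-edges, and choose $i$ so that $t=\mathrm{top}_{F_0}(v_i)$ is smallest. For $j\ne i$, let $F_j=F_0\cup\{g_{ij}\}$. The edge $g_{ij}$ contains neither $v_i$ nor $v_j$, so
$$\mathrm{top}_{F_j}(v_i)=t\le\mathrm{top}_{F_j}(v_j).$$
Apply Lemma 3.2 to the path $v_i,a_{ij},a_{ji},v_j$ in $F_j$. We find a point $(w_j,f_j)\in B_t$ with $f_j\in F_j$ and $w_j\in\{a_{ij},a_{ji},v_j\}$. There are two kinds of such points.

- If $w_j\in\{a_{ij},a_{ji}\}$, then $f_j\in\{e_{ij},e_{ji},g_{ij}\}$. This edge contains no $a$-vertex of any other pair.
- If $w_j=v_j$, then $f_j$ is an $e$-edge. It contains no $v_l$ with $l\neq j$.

The points of each kind are therefore independent. One kind occurs at least $(n-1)/2$ times, so $B_t$ has at least this width. ∎

*Proof of Theorem 3.1 (2).* Let $n=k+1$ be large, let $d=\lceil\sqrt{n\ln n}\,\rceil$, and fix a point decomposition of $K_n$. For each vertex $v$, let $t_v$ be the $d$-th largest of its $n-1$ values $\mathrm{top}(v,e)$, counted with multiplicity. Choose $v$ so that $t=t_v$ is smallest, and choose an edge $e_0$ with $\mathrm{top}(v,e_0)=t$. Put
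$$U=\{u\notin e_0\mid \mathrm{top}(v,\{v,u\})\le t\},\qquad L_u=\{z\ne u\mid \mathrm{top}(u,\{u,z\})\ge t\}.$$
Then $|U|\ge n-d-1$, and $|L_u|\ge d$ for every $u$.

Let $u\in U$ and $z\in L_u$. In $F=\{e_0,\{v,u\},\{u,z\}\}$ we have $\mathrm{top}_F(v)=t\le\mathrm{top}_F(u)$. By Lemma 3.2, $B_t$ contains $(u,\{v,u\})$ or $(u,\{u,z\})$.

Form a set $Z$ by choosing each vertex independently with probability $p=\sqrt{(\ln n)/n}$. Let $U'$ consist of those $u\in U\setminus Z$ for which $L_u$ meets $Z$. Every $u\in U'$ has a point in $B_t$ whose edge has its other end in $Z\cup\{v\}$. That set is disjoint from $U'$, so these points are independent. Finally,
$$\mathbb E|U'|\ge(n-d-1)(1-p)\bigl(1-(1-p)^d\bigr)\ge n-O(\sqrt{n\log n}).$$
Some choice of $Z$ attains this bound. ∎

### 3.2 From Elimination Orderings to Point Decompositions

Our construction follows the β-acyclic case in [6], which in turn uses Capelli's idea of connectivity through lexicographically small edges [4].

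Fix a $k$-NEO $(s_1,\dots,s_\ell)$. For $X\subseteq V$, write $X^{>i}=X\cap(s_{i+1}\cup\dots\cup s_\ell)$ and $X^{\ge i}=X^{>i-1}$. The sets $e^{>i}$ of the edges $e$ that meet $s_i$ form a chain.

Number the vertices so that those of $s_1$ come first, then those of $s_2$, and so on. Write $X\preceq Y$ if $\sum_{v\in X}2^v\le\sum_{v\in Y}2^v$. This is a linear order that extends inclusion, and
$$X\preceq Y\quad\text{implies}\quad X^{>i}\preceq Y^{>i}.\tag{1}$$

For $F\subseteq E$, let $G_i(F)$ be the graph on $[i]$ in which $p$ and $p'$ are adjacent if an edge of $F$ meets both $s_p$ and $s_{p'}$. Let $W_i(F)$ be the component of $i$. An edge *meets* a set $W$ of indices if it meets $s_p$ for some $p\in W$.

**Lemma 3.4.** *Let $e\in F$ meet $W_i(F)$. Then some edge of $F$ meets $s_i$. If $g$ is such an edge with $g^{>i}$ largest, then $e^{>i}\subseteq g^{>i}$.*

*Proof.* We use induction on $i$. The claim is clear if $e$ meets $s_i$. Otherwise, $e$ meets a component $W'$ of the graph induced on $W_i(F)\setminus\{i\}$. We have $W'=W_p(F)$ for $p=\max W'<i$. Some $f\in F$ meets both $W'$ and $s_i$. By induction, a single edge $g'\in F$ contains both $e^{>p}$ and $f^{>p}$. Then $g'$ meets $s_i$, and $e^{>i}\subseteq g'^{>i}\subseteq g^{>i}$. ∎

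*Proof of Theorem 3.1 (1).* Let $T$ be the path $1,\dots,\ell+1$, rooted at $\ell+1$. The bag of the root is empty, and for $i\le \ell$ we put
$$B_i=\{(v,e)\mid e\cap s_i\ne\emptyset,\ v\in e^{\ge i}\}.$$
To cover a non-empty set $B_i(F)$, take an edge $e\in F$ that meets $s_i$ and has $e^{>i}$ largest. It leaves at most $k-1$ vertices uncovered, all in $s_i$. So every bag has width at most $k$. All points of an edge lie in $B_i$ for the first $s_i$ that it meets, which gives (P1).

Let $\sigma=(i,S)$ be a non-empty sub-bag. Define
$$U_\sigma=S^{>i},\qquad F_\sigma=\{e\in E\mid e^{>i}\preceq U_\sigma\},\qquad W_\sigma=W_i(F_\sigma).$$
If $S=B_i(F)$, then $U_\sigma=e^{>i}$ for some $e\in F$ that meets $s_i$. Lemma 3.4 therefore gives
$$e^{>i}\subseteq U_\sigma\quad\text{for every } e\in F_\sigma\text{ that meets }W_\sigma.\tag{2}$$
For the sub-bag $\rho$ of the root, put $W_\rho=[\ell+1]$.

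We draw an arc from a non-empty sub-bag $\sigma=(i,S)$ to a sub-bag $\tau=(j,S')$ that is non-empty or equal to $\rho$ exactly when
$$i<j,\qquad U_\sigma\subseteq S',\qquad i\in W_\tau.$$
Every arc satisfies $W_\sigma\subseteq W_\tau$. This is trivial for $\tau=\rho$. Otherwise, (1) and $U_\sigma^{>j}\subseteq U_\tau$ give $F_\sigma\subseteq F_\tau$. Hence $W_\sigma$ is connected in $G_j(F_\tau)$, and it contains $i\in W_\tau$.

*Condition (P2).* Empty sub-bags other than $\rho$ are isolated. So it suffices to show that every non-empty $\sigma=(i,B_i(F))$ has an arc to a sub-bag $(j,B_j(F))$. Choose $e\in F$ that meets $s_i$ with $e^{>i}=U_\sigma$. If $U_\sigma=\emptyset$, there is an arc to $\rho$.

Otherwise, let $s_j$ be the first set that meets $U_\sigma$, and let $\tau=(j,B_j(F))$. Then $U_\sigma=e^{\ge j}\subseteq B_j(F)$. The edge $e$ lies in $F_\tau$ and meets both $s_i$ and $s_j$, so $i\in W_\tau$.

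*Condition (P3).* Let $v\in s_j$. It occurs only in sub-bags of nodes $i\le j$. If it occurs in $\sigma=(i,S)$ with $i<j$, then $v\in U_\sigma$, so it occurs in every out-neighbour of $\sigma$. In a realisation, following parents from any occurrence of $v$ thus leads through occurrences of $v$ to the unique sub-bag of node $j$.

*Condition (P4).* Let $\sigma_1,\sigma_2$ satisfy the hypothesis and belong to nodes $i_1<i_2$. Write $U_1,F_1,W_1$ and $U_2,F_2,W_2$ for their associated sets. Since the sets $W_\sigma$ grow along arcs, there is some $p\in W_1\cap W_2$. Since there is a common out-neighbour, $U_1,U_2\subseteq V^{>i_2}$.

Suppose that $U_2\prec U_1$. An edge with $e^{>i_1}\succeq U_1$ has $e^{>i_2}\succeq U_1\succ U_2$ by (1), so $F_2\subseteq F_1$. Follow a path from $p$ to $i_2$ in $G_{i_2}(F_2)$ until it first leaves $[i_1]$. Before that step it stays in $W_1$. So some edge of $F_1$ meets both $W_1$ and a set $s_r$ with $i_1<r\le i_2$. This contradicts (2), as $U_1\subseteq V^{>i_2}$.

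Hence $U_1\preceq U_2$. Now (1) gives $F_1\subseteq F_2$, and therefore $W_1\subseteq W_2$. Take an edge $e$ that meets $s_{i_1}$ with $e^{>i_1}=U_1$. Applying (2) to $\sigma_2$ gives $U_1=e^{>i_2}\subseteq U_2$. So there is an arc from $\sigma_1$ to $\sigma_2$. ∎

Each node has at most $2^k|E|+1$ sub-bags. The decomposition can thus be built from the NEO in time $2^{O(k)}$ times a polynomial.

### 3.3 The Resulting Hierarchy

**Corollary 3.5.** *Bounded pw and bounded β-how are incomparable. Each is strictly more general than bounded nsw and strictly less general than bounded β-hw.*

*Proof.* Given Theorem 3.1 and the inclusions recalled in Section 2, we only need a class of bounded pw and unbounded β-how. Take disjoint sets $X=\{x_1,\dots,x_n\}$ and $Y=\{y_1,\dots,y_n\}$, and the edges $h_i=Y\cup\{x_i\}$ and $f_i=X\cup\{y_i\}$.

By symmetry, assume that a given order starts with a vertex of $X$. In $\{f_1,\dots,f_n\}$, its elimination bag contains $Y$ and needs $n$ edges.

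The incidence graph consists of a complete bipartite graph between $X$ and the $f_i$, another between the $h_i$ and $Y$, and the pairs $x_ih_i$ and $y_if_i$. Arrange its nodes as $x_1,h_1,\dots,x_n,h_n,y_1,f_1,\dots,y_n,f_n$. Among the incidences that cross any cut of this sequence, an induced matching has at most one from each of these three parts. So the MIM-width is at most 3. Bounded MIM-width of the incidence graph implies bounded point-width [6, Theorem 20]. ∎

## 4 Nest-Set Width vs. β-Hypertree Width

The bound in [14] passes through generalized hypertree width and loses a factor of 3 in restoring the special condition. A direct construction gives the exact answer.

**Theorem 4.1.** *If $\mathrm{nsw}(H)\le k$, then $\beta\text{-hw}(H)\le\lfloor k/2\rfloor+1$. Equality holds for $K_{k+1}$.*

We use the standard top-down construction of [9]. Let $\mathcal C$ be a family of connected vertex sets that includes the components of $H$. Suppose that each $C\in\mathcal C$ has a set $\lambda$ of at most $w$ edges such that $\bigcup\lambda$ contains $N(C)$ and meets $C$, and all components of $C\setminus\bigcup\lambda$ belong to $\mathcal C$.

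Then $\mathrm{hw}(H)\le w$. We give $C$ a node with cover $\lambda$ and bag $\bigcup\lambda\cap(C\cup N(C))$, and make the nodes of those components its children. The subtree of this node contains exactly the vertices of $C\cup N(C)$, so the special condition holds.

*Proof of Theorem 4.1.* Some bag of any decomposition of $K_{k+1}$ contains all its vertices. That bag needs $\lceil(k+1)/2\rceil=\lfloor k/2\rfloor+1$ edges.

For the upper bound, let $w=\lfloor k/2\rfloor+1$. As nsw is hereditary, it suffices to prove $\mathrm{hw}(H)\le w$. We keep the notation of Section 3.2. Let $U_i$ be the largest set $e^{>i}$ among the edges that meet $s_i$. Call such an edge a *guard* of $s_i$ if $e^{>i}=U_i$. Let $D_i$ be the union of all $s_p$ with $p\in W_i(E)$. By Lemma 3.4,
$$N(D_i)\subseteq U_i.\tag{3}$$

The *level* of a connected set $C$ is the largest $i$ with $C\cap s_i\neq\emptyset$. A connected set of level $i$ lies in $D_i$. We put such a set $C$ in $\mathcal C$ if

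- (a) $N(C)\subseteq s_i\cup U_i$, and
- (b) $N(C)$ is covered by a guard $g$ of $s_i$ and at most $w-1$ further edges.

The components of $H$ qualify. Let $C\in\mathcal C$ have level $i$.

*Making progress.* We first find at most $w$ edges that include $g$, cover $N(C)$, and meet $C\cap s_i$. Let $\mu$ be a smallest set of edges covering $N(C)\setminus g\subseteq s_i$. If $g$ meets $C\cap s_i$, take $\mu\cup\{g\}$. If $|\mu|<w-1$, add any edge that meets $C\cap s_i$.

In the remaining case, $s_i$ has a vertex in $g$ and a different vertex in $C$. Thus $|N(C)\setminus g|\le k-2<2|\mu|$. So some $f\in\mu$ covers exactly one vertex $z$ of $N(C)\setminus g$ that the other edges of $\mu$ miss.

There is a path from $z$ to a vertex $c\in C\cap s_i$ whose inner vertices lie in $C\setminus s_i$. If it has inner vertices, they form a connected set of some level $p<i$, and (3) gives $z,c\in U_p$. In either case some edge contains both $z$ and $c$. We replace $f$ by that edge.

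*Choosing the cover.* Now replace each chosen edge $e$ by the $\preceq$-largest edge containing $e^{\ge i}$. Call the resulting set $\lambda$. It still covers $N(C)$, meets $C$, and includes a guard of $s_i$. Moreover,
$$\text{if } e\in\lambda \text{ meets } s_p \text{ with } p<i,\text{ then } e \text{ is a guard of } s_p.\tag{4}$$
Indeed, a guard $g'$ of $s_p$ contains $e^{>p}\supseteq e^{\ge i}$, so $g'\preceq e$ by the choice of $e$. Then (1) forces $g'^{>p}=e^{>p}$.

*Preserving the invariant.* Let $C'$ be a component of $C\setminus\bigcup\lambda$, and let $j\le i$ be its level. We have $N(C')\subseteq\bigcup\lambda$.

Suppose that $v\in N(C')\cap s_p$ with $p<j$. By (4), $U_p\subseteq\bigcup\lambda$. The connected set $C'\cup\{v\}$ then meets $D_p$ and avoids $U_p$. By (3) it lies in $D_p$, which contradicts $p<j$. Hence $N(C')\subseteq V^{\ge j}$, and (3) gives (a).

If no edge of $\lambda$ meets $s_j$, then $N(C')\subseteq U_j$ and any guard of $s_j$ covers it. Otherwise $\lambda$ includes a guard of $s_j$, by construction if $j=i$ and by (4) if $j<i$. This gives (b). ∎

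## 5 The Complexity of Approximating Nest-Set Width

An *$\alpha$-approximation* for nsw is a polynomial-time algorithm that returns a NEO whose sets have size at most $\alpha\cdot\mathrm{nsw}(H)$.

**Theorem 5.1.** *Let $\alpha\ge1$ be a constant.*

1. *If nsw has an $\alpha$-approximation, then Vertex Cover has an $(\alpha+\varepsilon)$-approximation for every $\varepsilon>0$.*
2. *If Vertex Cover has an $\alpha$-approximation, then so has nsw.*
3. *If in time $f(k)$ times a polynomial one can find a vertex cover of size at most $k$ or report that none exists, then the same holds for $k$-NEOs.*

Vertex Cover has a 2-approximation, and one can take $f(k)=1.2529^k$ [12]. Khot and Regev [13] showed that every constant factor below 2 is hard under the Unique Games Conjecture. A recent preprint [17] proves that every such factor is NP-hard, already on simple unweighted graphs.

**Corollary 5.2.** *Nest-set width has a 2-approximation, and $\mathrm{nsw}\le k$ can be decided in time $1.2529^k$ times a polynomial. Given the theorem of [17], no constant factor below 2 is achievable unless P = NP.*

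### 5.1 Hardness

We adapt the NP-hardness reduction of [14]. We keep its nested choice edges, but use one linking edge per vertex and fewer copies of each vertex.

Let $G$ be a graph with $m\ge1$ edges, maximum degree at most $d$, and vertex cover number $\tau$. The vertex set $V$ of our hypergraph $H$ consists of two vertices $r,r'$ and a set $P_v$ of $d$ copies of each vertex $v$ of $G$.

For the $j$-th edge $\{a,b\}$ of $G$, reserve copies $a_j\in P_a$ and $b_j\in P_b$, using no copy twice. Let $Q_j=\{r,r'\}\cup\{a_i,b_i\mid i<j\}$. The edges of $H$ are

- the *choice edges* $Q_j\cup\{a_j\}$ and $Q_j\cup\{b_j\}$ for $j\in[m]$,
- the *links* $P_v$, and
- the two edges $V\setminus\{r\}$ and $V\setminus\{r'\}$.

**Lemma 5.3.** *We have $\mathrm{nsw}(H)\le d\tau+2$. For every nest-set $s$ of $H$, the set $K=\{v\mid P_v\cap s\ne\emptyset\}$ is a vertex cover of $G$, and $|s|\ge d(|K|-1)+2$.*

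*Proof.* Let $s$ consist of $r$, $r'$, and all copies of the vertices in a minimum cover. For every $j$, it contains $a_j$ or $b_j$, so the two choice edges for $j$ have comparable remainders. Both are contained in all later choice edges. The last two edges both have remainder $V\setminus s$, and the links that meet $s$ have empty remainder. So $s$ is a nest-set.

The edges of $H-s$ are a chain together with disjoint links. The remaining sets $P_v$ can therefore be eliminated one at a time. This proves the first claim.

Now let $s$ be any nest-set. It contains $r$ or $r'$, since otherwise the last two edges would meet $s$ and have incomparable remainders. So all choice edges meet $s$, which forces $a_j\in s$ or $b_j\in s$ for every $j$. Thus $K$ is a cover. The remainders $P_v\setminus s$ for $v\in K$ are disjoint and form a chain, so at most one is non-empty. The bound on $|s|$ follows. ∎

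*Proof of Theorem 5.1 (1).* Apply the construction to $t$ disjoint copies of $G$. The first set of the returned NEO has size at most $\alpha(dt\tau+2)$. By Lemma 5.3, it yields a cover of size at most $\alpha t\tau+2\alpha+1$. Its restriction to the best copy has size at most $\alpha\tau+(2\alpha+1)/t$. Take $t\ge(2\alpha+1)/\varepsilon$. ∎

The reduction also gives a converse to statement (3) for graphs of maximum degree 3. With $d=3$ and two copies of $G$, we have $\tau(G)\le k$ if and only if $\mathrm{nsw}(H)\le6k+2$.

### 5.2 Nest-Sets as Models of 2-CNF Formulas

The definition of a nest-set gives clauses with four literals: if $s$ contains a vertex of $e$ and a vertex of $f$, then it contains one vertex from each pair in $(e\setminus f)\times(f\setminus e)$. We show that two literals suffice after guessing two vertices and one edge.

We use the vertices as propositional variables and identify an assignment with its set of true variables. Let $u\in V$ and $X\subseteq V$. Call an edge *high* if it contains $X\cup\{u\}$, and *low* otherwise. The formula $\Phi(u,X)$ has the following clauses.

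- **(C1)** The unit clause $u$, and $\neg x$ for all $x\in X$.
- **(C2)** $a\lor b$, for all high edges $e,f$ and all $a\in e\setminus f$, $b\in f\setminus e$.
- **(C3)** $\neg a\lor b$, for all low edges $e$ and all $a,b\in e\setminus X$.
- **(C4)** $\neg a\lor\neg b$, for all low edges $e,f$ such that $e\cap X$ and $f\cap X$ are incomparable, and all $a\in e$, $b\in f$.

**Lemma 5.4.** *Every model of $\Phi(u,X)$ is a nest-set. Every nest-set is a model of some $\Phi(u,X)$ in which $X=\emptyset$ or*
$$X=f\cap\bigcap\{e\in E\mid u,x\in e\}$$
*for some edge $f$ and vertex $x$.*

*Proof.* Let $s$ be a model. By (C1) and (C2), it is non-empty, and the remainders of the high edges form a chain of supersets of $X$. By (C1) and (C3), a low edge $e$ that meets $s$ has remainder $e\cap X$. By (C4), these remainders form a chain of subsets of $X$. So $s$ is a nest-set.

Conversely, let $s$ be a nest-set. List the edges that meet it as $e_1,\dots,e_m$, by increasing remainder. Suppose first that some $u\in s$ lies in all of them. For $X=\emptyset$ they are exactly the high edges, and $s$ satisfies $\Phi(u,\emptyset)$.

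Otherwise, let $i$ be the largest index with $s\cap e_i\cap\dots\cap e_m=\emptyset$. Then $i<m$, and we choose
$$u\in s\cap e_{i+1}\cap\dots\cap e_m,\qquad X=e_i\setminus s.$$
Clearly (C1) holds. All high edges meet $s$, so (C2) holds. The edges $e_{i+1},\dots,e_m$ are high. Hence a low edge $e$ that meets $s$ is among $e_1,\dots,e_i$ and has $e\setminus s=e\cap X$. This gives (C3) and (C4).

It remains to describe $X$ when it is non-empty. The remainders that are properly contained in $X$ form a chain, so some $x\in X$ lies in none of them. An edge containing $u$ and $x$ meets $s$, and therefore contains $X$. Such edges include $e_{i+1},\dots,e_m$. Hence
$$X\subseteq e_i\cap\bigcap\{e\in E\mid u,x\in e\}\subseteq e_i\cap\dots\cap e_m\subseteq e_i\setminus s=X.\qquad∎$$

Finding a small model of a 2-CNF formula is known to reduce to Vertex Cover [11, 15]. We include the short argument.

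*Proof of Theorem 5.1 (2) and (3).* Let $\Phi$ be a satisfiable 2-CNF formula. Let $G_\Phi$ have an edge $\{a,b\}$ whenever $\Phi$ implies $a\lor b$. This graph is computable in polynomial time. We allow loops, which just force their vertex into every cover. Every model of $\Phi$ is a vertex cover of $G_\Phi$.

Conversely, let $K$ be a vertex cover. We claim that every $Z\subseteq V\setminus K$ is disjoint from some model. For $|Z|\le2$ this holds by the definition of $G_\Phi$. For larger $Z$, pick distinct $z_1,z_2,z_3\in Z$ and, by induction, a model disjoint from each $Z\setminus\{z_i\}$. The coordinatewise majority of these three models is a model disjoint from $Z$. So $K$ contains a model, and a 2-SAT algorithm finds one.

Lemma 5.4 gives $O(|V|^2|E|)$ formulas whose models are exactly the nest-sets. We run the Vertex Cover algorithm on the graph of each satisfiable one. In case (2), this yields a nest-set of at most $\alpha$ times the minimum size. In case (3), it yields a nest-set of size at most $k$ if there is one. Remove that set and repeat. This greedy procedure is correct because removing vertices does not increase nsw. ∎

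## 6 Nest-Set Width & the Exponent of Query Evaluation

We finally turn to the main algorithm of [14].

**Theorem 6.1.** *Fix $k\ge1$.*

1. *Boolean queries of nest-set width at most $k$ can be evaluated in time $O(N^{(k+1)/2}\log N)$ times a polynomial in the size of the query.*
2. *There is a fixed query of nest-set width $k$ such that evaluating it in time $O(N^c)$ detects $(k+1)$-cliques in $n$-vertex graphs in time $O(n^{2c}+n^2)$.*

Statement (2) is a barrier only for methods that do not beat exhaustive search for cliques. Fast matrix multiplication does beat it [16], and we do not claim that $(k+1)/2$ is optimal among all algorithms.

### 6.1 Relation to Previous Work

The running time in [14] contains the factor $|R_{\max}|^k|\mathit{Dom}|^k$, where $R_{\max}$ is the largest relation. Capelli et al. [5] obtain exponent $k$ by following a single variable order. Their width parameter equals $k$ on the negated clique $K_{k+1}$, so their bound gives nothing smaller there. Frisk and Koutris [8] obtain exponent $3/2$ for cycle queries with a negated edge.

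Like [3, 14], we eliminate variables without enlarging the relations. We treat each elimination as a problem about unions of boxes, a view of joins due to Abo Khamis, Ngo, Ré, and Rudra [1]. We use the sweep procedure of Overmars and Yap.

**Proposition 6.2** ([19]). *Fix $d\ge1$. Consider $M$ axis-parallel boxes in $\mathbb R^d$ and a sequence of $O(M)$ insertions and deletions of these boxes, all known in advance. The volume of the union after every operation can be computed in total time $O(M^{(d+1)/2}\log M)$.*

### 6.2 Eliminating a Nest-Set

Let $s$ be a nest-set of $q$. Order the literals that meet $s$ as $L_1,\dots,L_m$, so that the sets $Y_i=\mathit{vars}(L_i)\setminus s$ increase. Let $R_i$ be the relation of $L_i$, and let $T_i$ be its projection to $Y_i$. For $t\in T_i$, let $q_{i,t}$ be the query $L_1\land\dots\land L_i$ with the values $t$ substituted for $Y_i$. All its variables lie in $s$.

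Replace each $L_i$ by a literal of the same sign on $Y_i$. If $L_i$ is positive, the new relation consists of those $t\in T_i$ for which $q_{i,t}$ is satisfiable. If $L_i$ is negative, it consists of those $t\in T_i$ for which $q_{i,t}$ is unsatisfiable. Call the resulting query $q'$. Its hypergraph is that of $q$ with $s$ removed, and no relation has grown.

**Lemma 6.3.** *An assignment $a$ to the variables outside $s$ satisfies $q'$ if and only if it extends to a satisfying assignment of $q$.*

*Proof.* Suppose that $a$ extends. Then $a[Y_i]\in T_i$ for every positive $L_i$, and $q_{i,a[Y_i]}$ is satisfiable whenever it is defined. So all new literals hold.

Conversely, let $a$ satisfy $q'$. Every $L_j$ with $a[Y_j]\notin T_j$ is negative and holds under every extension of $a$. If this applies to all $j$, we are done. Otherwise, let $i$ be the largest index with $a[Y_i]\in T_i$. The $i$-th new literal holds, so $q_{i,a[Y_i]}$ is satisfiable. Any of its solutions gives the required extension. ∎

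*Proof of Theorem 6.1.* Compute a $k$-NEO and eliminate its sets in turn. At the end only nullary literals remain, and we evaluate them directly. For (1), it suffices to decide all the queries $q_{i,t}$ of one elimination within the stated time.

There are at most $N$ pairs $(i,t)$, and we arrange them in a forest. The parent of $(i,t)$ is $(j,t[Y_j])$ for the largest $j<i$ with $t[Y_j]\in T_j$, if such a $j$ exists. The forest is built by sorting and binary search.

Since the sets $Y_j$ are nested, the path from $(i,t)$ to its root visits exactly the indices $j\le i$ with $t[Y_j]\in T_j$. If the path skips a positive $L_j$ with $j\le i$, then $q_{i,t}$ is unsatisfiable. Skipped negative literals can be ignored.

Identify $\mathit{Dom}^s$ with a grid of unit cubes. Let the *section* of $(i,t)$ be the set of tuples of $R_i$ that extend $t$. We attach to $(i,t)$ boxes that cover exactly the assignments to $s$ that violate $L_i$ under $t$.

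- If $L_i$ is negative, we use one box for each tuple of the section.
- If $L_i$ is positive, we store the section in a trie on the variables of $L_i$ in $s$. At a trie node with $c$ children, the missing values form at most $c+1$ intervals, and we use one box for each. This gives at most $2k$ boxes per tuple.

The sections partition the relations, so there are $O(N)$ boxes. Traverse the forest depth-first, inserting the boxes of a node on entry and deleting them on exit. If no positive literal is skipped, then $q_{i,t}$ is satisfiable exactly when the boxes present at $(i,t)$ cover a volume less than $|\mathit{Dom}|^{|s|}$. Proposition 6.2 gives (1).

For (2), take the query $\bigwedge_{i<j}\neg R_{ij}(x_i,x_j)$ on $k+1$ variables. Given a graph, let each $R_{ij}$ consist of all pairs of equal or non-adjacent vertices. Then $N=O(n^2)$, and the satisfying assignments are the ordered $(k+1)$-cliques. ∎

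## 7 Conclusion & Outlook

Bounded nest-set width lies strictly below two incomparable conditions, bounded point-width and bounded β-hyperorder width. Both lie strictly below bounded β-hypertree width. At nest-set width $k$, the largest β-hypertree width is $\lfloor k/2\rfloor+1$ and the largest point-width is $k-o(k)$. The approximation threshold of nest-set width equals that of Vertex Cover.

Three questions remain. Our separating example has β-hyperorder width at most 3, while width 1 means β-acyclicity and hence point-width 1. We do not know whether width 2 bounds point-width. We also do not know whether $\mathrm{pw}=\mathrm{nsw}=k$ is attained for every $k$. Finally, the optimal exponent of query evaluation for unrestricted algorithms is open. Several hypotheses once used for such lower bounds have recently been refuted (see [7]), so an answer may have to take the form of an equivalence with a clique problem.

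## References

[1] M. Abo Khamis, H. Q. Ngo, C. Ré, and A. Rudra. Joins via geometric resolutions: Worst case and beyond. *ACM Trans. Database Syst.*, 2016.

[2] I. Adler, G. Gottlob, and M. Grohe. Hypertree width and related hypergraph invariants. *Eur. J. Comb.*, 2007.

[3] J. Brault-Baron. A negative conjunctive query is easy if and only if it is beta-acyclic. *CSL*, 2012.

[4] F. Capelli. Understanding the complexity of #SAT using knowledge compilation. *LICS*, 2017.

[5] F. Capelli, N. Carmeli, O. Irwin, and S. Salvati. Direct access for conjunctive queries with negations. arXiv:2310.15800. Conference version by Capelli and Irwin, *ICDT*, 2024.

[6] C. Carbonnel, M. Romero, and S. Živný. Point-width and Max-CSPs. *LICS*, 2019. Full version: arXiv:1904.07388.

[7] N. Fischer. The Hyperclique Hypothesis is false. arXiv:2611.03880, 2026.

[8] S. Frisk and P. Koutris. Conjunctive queries with negation: Beyond signed-acyclicity. arXiv:2610.03982, 2026.

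[9] G. Gottlob, N. Leone, and F. Scarcello. Hypertree decompositions and tractable queries. *J. Comput. Syst. Sci.*, 2002.

[10] G. Gottlob and R. Pichler. Hypergraphs in model checking: Acyclicity and hypertree-width versus clique-width. *SIAM J. Comput.*, 2004.

[11] D. Gusfield and L. Pitt. A bounded approximation for the minimum cost 2-SAT problem. *Algorithmica*, 1992.

[12] D. G. Harris and N. S. Narayanaswamy. A faster algorithm for vertex cover parameterized by solution size. *STACS*, 2024.

[13] S. Khot and O. Regev. Vertex cover might be hard to approximate to within 2−ε. *J. Comput. Syst. Sci.*, 2008.

[14] M. Lanzinger. Tractability beyond β-acyclicity for conjunctive queries with negation. *PODS*, 2021. arXiv:2007.08876.

[15] N. Misra, N. S. Narayanaswamy, V. Raman, and B. S. Shankar. Solving Min Ones 2-SAT as fast as Vertex Cover. *Theor. Comput. Sci.*, 2013.

[16] J. Nešetřil and S. Poljak. On the complexity of the subgraph problem. *Comment. Math. Univ. Carolin.*, 1985.

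[17] OpenAI. The factor-two hardness threshold for Vertex Cover. Preprint, github.com/openai/math, September 2026.

[18] S. Ordyniak, D. Paulusma, and S. Szeider. Satisfiability of acyclic and almost acyclic CNF formulas. *Theor. Comput. Sci.*, 2013.

[19] M. H. Overmars and C.-K. Yap. New upper bounds in Klee's measure problem. *SIAM J. Comput.*, 1991.
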